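# Asymmetric Center Packing has Approximation Threshold Θ(√(log n / log log n)) Unless NP ⊆ ZPTIME(n^{polylog n})

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Asymmetric Center Packing we are given an integer $k$ and $n$ points whose distances obey the directed triangle inequality. We must split the points into $k$ disjoint sets of centers, minimizing the largest of the $k$ covering radii. The problem relates to Asymmetric $k$-Center as Domatic Partition relates to Dominating Set, so one might expect it to inherit the threshold $\log^* n$.

We give a Las Vegas polynomial-time algorithm with approximation ratio $O(\sqrt{\log n/\log\log n})$, and prove that this is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n\log\log n)})$. Unconditionally, $\Theta(\sqrt{\log n/\log\log n})$ is the least $r$ such that, for every $k$, every $n$-vertex digraph of minimum in-degree at least $k-1$ has $k$ disjoint distance-$r$ dominating sets.

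**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]: Graph Theory.

## 1. INTRODUCTION

An instance of Asymmetric Center Packing consists of a set $V$ of $n$ points, an integer $k\le n$, and nonnegative distances $\Delta$ with $\Delta(v,v)=0$ and $\Delta(u,w)\le\Delta(u,v)+\Delta(v,w)$. A solution is a coloring $\chi:V\to[k]$, each color class of which serves as a set of centers. We wish to minimize the *radius*

$$\max_{c\in[k]}\ \max_{v\in V}\ \min_{u:\chi(u)=c}\Delta(u,v).$$

For example, each node of a network stores one of $k$ files, and every node needs a nearby copy of every file.

For symmetric distances this is the Basic Resource Replication problem. It has 3-approximation algorithms, due to Ko and Rubenstein [11] and to Khuller, Saha and Sarpatwar [10]. We know of no earlier approximation result for asymmetric distances. The nearest result on digraphs is due to Spiro [15]: if every nonempty vertex set with no entering arc has at least $k$ vertices, then there are $k$ disjoint sets that each dominate within distance $2^{k+1}$. His sets are also independent, which we do not require.

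The problem of choosing a single set of centers is well understood. Panigrahy and Vishwanathan [13] approximate Asymmetric $k$-Center within $O(\log^* n)$, and Archer [1] within $O(\log^* k)$. Chuzhoy, Guha, Halperin, Khanna, Kortsarz and Naor [5] proved a matching lower bound, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Their work shows how the directed triangle inequality turns the $\ln n$ threshold of Set-Cover [7] into $\log^* n$.

The packing counterpart of Set-Cover is Domatic Partition. Under the same assumption, its threshold is also $\ln n$ [8]. We ask what the directed triangle inequality turns this threshold into, and find a very different function.

### 1.1 Our results

Logarithms are binary unless written $\ln$. Algorithms may be Las Vegas, meaning that they always meet their guarantee and run in expected polynomial time.

- Asymmetric Center Packing can be approximated within $O(\min\{k,\sqrt{\log n/\log\log n}\})$.
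- For some $\varepsilon>0$, it cannot be approximated within $\varepsilon\sqrt{\log n/\log\log n}$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n\log\log n)})$.
- For large fixed $k$, the best deterministic ratio is $\Theta(k)$ unless $\mathrm P=\mathrm{NP}$. For $k=\lceil(\log n)^\gamma\rceil$ with fixed rational $0<\gamma<1$, the best ratio is
$$\Theta\Big(\min\Big\{k,\ \frac{\log n}{k\log\log n}\Big\}\Big)$$
unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. For $k\ge\log n$ we obtain ratio $O((\log\log n)^2)$, with no matching lower bound.

Finally, we show that the integrality gap of the natural linear program is $\Theta(\sqrt{\log n/\log\log n})$. This is the statement about dominating sets in the abstract.

### 1.2 Techniques

As in [5], we stack copies of a hard hypergraph in directed layers. In [5] the parameters must grow exponentially from each layer to the next, which permits only $\log^* n$ layers. We use one hypergraph throughout and arrange its copies in a tree, with a new copy below every hyperedge. A leaf then sees just one hyperedge per level.

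In a no-instance, every coloring leaves some hyperedge of each copy with at most two colors. Some leaf must therefore look $\Omega(k)$ levels up to see all colors. If the hypergraph has size $k^{O(k)}$, then $\log n=O(k^2\log k)$, which gives the threshold.

The difficulty is to achieve size $k^{O(k)}$, since a long-code construction has far more hyperedges than that. We show that a suitable random sample of them suffices. The proof couples $O(k)$ words of a dense family one coordinate at a time and bounds the cost by relative entropy, in the spirit of Marton [12].

The algorithm first removes regions resembling the center-capturing vertices of [13]. It then colors the other points in random order, giving exponentially larger weight to colors that are farther away. This is a soft version of the farthest-color rule of [11]. If some point ends up far from a color, we find a walk along which very many unlikely choices were made.

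### Organization

Section 2 constructs the hard hypergraph. Section 3 gives the reduction and the integrality gap. Section 4 gives the algorithm and can be read independently.

## 2. A HARDNESS RESULT FOR HYPERGRAPH COLORING

This section proves the following theorem.

**Theorem 2.1.** *There is a constant $\beta>0$ such that, given a 3SAT formula $\varphi$ of size $N$ and a sufficiently large integer $k$, a randomized algorithm constructs a hypergraph in time $N^{O(\log k)}k^{O(k)}$ with these properties.*

- *If $\varphi$ is satisfiable, then there is always a $k$-coloring of the vertices in which every hyperedge has at least $k-k^{1-\beta}$ colors.*
- *If $\varphi$ is unsatisfiable, then with probability at least $1/2$, every $k$-coloring leaves some hyperedge with at most two colors.*

*For fixed $k$ the construction can be made deterministic.*

For fixed $k$, a stronger gap follows from the rainbow-coloring hardness of Guruswami and Lee [9]; see also [4] for almost-rainbow colorings. What is new here is the dependence of the size on $k$. As in [6, 5], each hyperedge has two halves, drawn from two long codes.

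### 2.1 Dense families of words

Let $k$ be large and let $R$ be an ordered set of at most $k^{0.01}$ *rows*. A *word* is a map $f:R\to[k]$, and a *cell* is a pair $(a,c)\in R\times[k]$. The word $f$ *covers* $(a,c)$ if $f(a)=c$. A tuple of words *nearly covers* a set $\Omega$ of cells if it leaves at most $2k^{0.9}$ cells of $\Omega$ uncovered in each row. A family is *dense* if it contains at least a $1/k$ fraction of all words.

**Lemma 2.1.** *There are an integer $d\le9k$ and distributions $\mu_\Omega$ on $d$-tuples of words, samplable in time $\mathrm{poly}(k)$ given $\Omega$, with the following property. Every dense family $I$ has a set $\mathrm{Bad}(I)$ of at most $28k\ln k$ cells such that, whenever $\Omega\cap\mathrm{Bad}(I)=\emptyset$, a tuple drawn from $\mu_\Omega$ lies in $I^d$ and nearly covers $\Omega$ with probability at least $k^{-O(k)}$.*

Note that $\mu_\Omega$ does not depend on $I$. We begin with a procedure that fills one row of all $d$ words.

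Put $s_j=(3/4)^j$, and let $t=O(\log k)$ be least with $2s_tk\le k^{0.9}$. The words are divided into *pools* $j=0,\dots,t-1$, of sizes $d_j=\lceil2s_jk\rceil>k^{0.9}$. Then $d=\sum_jd_j\le9k$. For a word $i$ in pool $j$, put $\sigma_i=s_j/(4d_j)\le1/(8k)$.

**The row procedure.** The input consists of:

- a set $Z_0\subseteq[k]$;
- numbers $\theta_{ic}\in[0,2]$ for $c\in Z_0$, which for each $c$ average to 1 over each pool;
- a *fallback* distribution on $[k]$ for each word.

For $j=0,\dots,t-1$, split $Z_j$ in increasing order into chunks of size $d_j$, the last possibly smaller. Send each chunk into pool $j$ by an independent uniform injection. A color $c$ sent to word $i$ is *removed* independently with probability $\theta_{ic}/4$. The remaining colors form $Z_{j+1}$. If a color of the first chunk is removed at word $i$, then $i$ *adopts* it as its letter. At the end, each word that adopted nothing draws its letter independently from its fallback.

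Let $p_{ic}$ be the probability that $i$ adopts $c$. It does not depend on the fallbacks, and it is zero for $c\notin Z_0$.

**Lemma 2.2.** *The row procedure has the following properties.*

*(a) With probability at least $1-k^{-0.6}$, all but $k^{0.9}$ colors of $Z_0$ are adopted.*

*(b) For $c\in Z_0$ we have $p_{ic}\le\theta_{ic}\sigma_i$, and $\sum_{i}\sum_{c\in Z_0}(\theta_{ic}\sigma_i-p_{ic})\le k^{0.4}$.*

*(c) The joint law of the letters of two distinct words in one pool is within total variation distance $O(k^{-0.4})$ of the product of its marginals.*

*Proof.* A color in $Z_j$ is sent to a uniform word of pool $j$, so it survives with probability $3/4$. The images of two distinct colors are within distance $1/d_j$ of independent. By induction on $j$, distinct $c,c'\in Z_0$ satisfy

$$\Pr[c\in Z_j]=s_j,\qquad \big|\Pr[c,c'\in Z_j]-s_j^2\big|\le3k^{-0.9}.\tag{1}$$

Hence $|Z_j|$ has mean at most $s_jk$ and variance $O(k^{1.1})$. Say that there is an *overflow* if $|Z_j|>2s_jk$ for some $j\le t$. Since $s_jk=\Omega(k^{0.9})$, Chebyshev's inequality bounds its probability by $O(tk^{-0.7})\le k^{-0.6}$. Without overflow, every removed color is adopted and $|Z_t|\le k^{0.9}$. This proves (a). The probability that $c$ is removed at $i$ is exactly $\bar p_{ic}=\theta_{ic}\sigma_i$, so (b) follows too.

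For (c), take $i\ne i'$ in pool $j$ and $c\ne c'$ in $Z_0$. Given $Z_j\ni c,c'$, these colors go to $i,i'$ respectively with probability $1/d_j^2$ or $1/(d_j(d_j-1))$. By (1) and $s_j^2=\Omega(k^{-0.2})$, the probability that $c$ is removed at $i$ and $c'$ at $i'$ is $\bar p_{ic}\bar p_{i'c'}(1\pm O(k^{-0.7}))$. Also $\sum_c\bar p_{ic}\le1$ and $\sum_c\bar p_{ic}\bar p_{i'c}\le1/k$.

Removal differs from adoption only on overflow, and a word receives at most $2k^{0.1}$ colors. Therefore

$$\sum_{c,c'}\big|\Pr[i\text{ adopts }c,\ i'\text{ adopts }c']-p_{ic}p_{i'c'}\big|=O(k^{-0.7}+k^{0.2}k^{-0.6}).$$

The two laws being compared have the same marginals, so including the outcome "adopts nothing" multiplies this sum by at most 4. Applying the independent fallbacks cannot increase the distance. ∎

*Proof of Lemma 2.1.* The distribution $\mu_\Omega$ fills the rows independently. In row $a$, each color $c$ with $(a,c)\in\Omega$ is *discarded* independently with probability $1/k$, and the other such colors form $Z_0$. We run the row procedure with $\theta\equiv1$. The fallback of word $i$ is proportional to $1/k-\sigma_i\mathbf 1[c\in Z_0]$.

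**Bad cells.** Fix a dense $I$. For a prefix of a word of $I$ ending just before row $a$, let $\nu$ be the law of the next letter of a uniform word of $I$ with this prefix. The prefix *rejects* $c$ if $\nu(c)<1/(2k)$. With $\psi(z)=z\ln z-z+1\ge0$, the relative entropy of $\nu$ from uniform is

$$D=\frac1k\sum_c\psi(k\nu(c)).$$

Since $\psi>1/7$ on $[0,1/2]$, the prefix rejects at most $7kD$ colors. By the chain rule, for a uniform word of $I$,

$$\sum_{a\in R}\mathbb E[D\text{ at row }a]=\ln\big(k^{|R|}/|I|\big)\le\ln k.\tag{2}$$

Put $(a,c)$ in $\mathrm{Bad}(I)$ if a uniform word of $I$ rejects $c$ at row $a$ with probability above $1/4$. Then $|\mathrm{Bad}(I)|\le28k\ln k$. Assume from now on that $\Omega$ avoids $\mathrm{Bad}(I)$.

**A process inside $I$.** Define a second process $\mu'$, which fills the rows in order. At row $a$, let $\nu_i$ and $D_i$ correspond to the current prefix of word $i$.

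- A color $c$ with $(a,c)\in\Omega$ is discarded if more than half of some pool rejects it. The other such colors form $Z_0$.
- For $c\in Z_0$, set $\theta_{ic}=0$ if $i$ rejects $c$. Otherwise set $\theta_{ic}=1/q$, where $q\ge1/2$ is the fraction of the pool of $i$ that does not reject $c$.
- The fallback of $i$ is proportional to $\nu_i(c)-p_{ic}$.

The fallback is well defined, because $p_{ic}=0$ if $i$ rejects $c$ and $p_{ic}\le1/(4k)$ otherwise. Given all earlier rows, the letter of word $i$ has law exactly $\nu_i$. Hence every word is uniform in $I$.

By Lemma 2.2(c) and induction on the rows, two words in one pool are within distance $O(|R|k^{-0.4})=O(k^{-0.39})$ of independent. For a cell of $\Omega$, the rejecting fraction of a pool therefore has mean at most $1/4$ and variance $O(k^{-0.39})$. By Chebyshev's inequality, the expected total number of discards is $O(tk^{1.01}k^{-0.39})\le k^{0.7}$.

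Let $\mathcal E$ be the event that the tuple lies in $I^d$ and nearly covers $\Omega$. Markov's inequality and Lemma 2.2(a) give $\mu'(\mathcal E)\ge1/2$.

**Comparing the processes.** We bound the relative entropy of the full transcript of $\mu'$ from that of $\mu_\Omega$ by the chain rule. Fix a row and condition on the earlier rows. For $c\in Z_0$, the sum of $(\theta_{ic}-1)^2$ over pool $j$ equals $d_j(1-q)/q$. This is at most twice the number of rejecting words. Thus

$$\frac1k\sum_i\sum_{c\in Z_0}(\theta_{ic}-1)^2\le14\sum_iD_i.\tag{3}$$

The injections contribute nothing. The other random choices contribute as follows.

*Discards.* Under $\mu'$ the set $S$ of discards is determined. It contributes at most $|S|\ln k+2$.

*Removals.* Color $c$ is sent to word $i$ with probability $s_j/d_j\le1/k$. The two coins then have relative entropy at most their $\chi^2$-divergence, which is $(\theta_{ic}-1)^2/3$. By (3), the total is $O(\sum_iD_i)$.

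*Fallbacks.* Fix $i$. Put $u_c=\nu_i(c)-p_{ic}$ and $v_c=1/k-\sigma_i\mathbf 1[c\in Z_0]$, and let $u$ and $v$ be their sums over $c$. The fallback is used with probability $u$. Since $u\ln(u/v)\ge u-v$, it contributes

$$\sum_cu_c\ln\frac{u_c}{v_c}-u\ln\frac uv\ \le\ \sum_cv_c\,\psi(u_c/v_c).$$

Here $7/(8k)\le v_c\le1/k$, so

$$|u_c/v_c-1|\le\tfrac87\big(|k\nu_i(c)-1|+k\,|\sigma_i\mathbf 1[c\in Z_0]-p_{ic}|\big).$$

For $z\ge0$ we have $\psi(z)=\Theta(\zeta(|z-1|))$, where $\zeta(y)=y\ln(1+y)$. The function $\zeta$ is increasing, with $\zeta(2y)\le4\zeta(y)$ and $\zeta(y)\le y^2$. The contribution is therefore

$$O\Big(D_i+k\sum_{c\in Z_0}(\sigma_i-p_{ic})^2\Big).$$

Moreover $k(\sigma_i-p_{ic})^2\le(\theta_{ic}-1)^2/k+(\theta_{ic}\sigma_i-p_{ic})$. By (3) and Lemma 2.2(b), all fallbacks together contribute $O(\sum_iD_i+k^{0.4})$.

Take expectations and sum over the rows. By (2), the total is

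$$\mathrm{KL}=O(d\ln k+k^{0.7}\ln k+k^{0.41})=O(k\ln k).$$

Data processing gives $\mathrm{KL}\ge\mu'(\mathcal E)\ln(1/\mu_\Omega(\mathcal E))-\ln2$. Hence $\mu_\Omega(\mathcal E)\ge k^{-O(k)}$. ∎

### 2.2 The Hypergraph Coloring Hardness

We use the PCP theorem and parallel repetition in the following form.

**Theorem 2.2 ([2, 3, 14]).** *There is a constant $\alpha>0$ such that, given $\varphi$ and $\ell\ge1$, one can construct in time $N^{O(\ell)}$ disjoint variable sets $X,Y$, label sets $R_z$ of size at most $7^\ell$ for $z\in X\cup Y$, and a collection $\Phi$ of constraints. A constraint $(x,y,\pi)$, with $x\in X$ and $y\in Y$, requires $\pi:R_x\to R_y$ to map the label of $x$ to the label of $y$. If $\varphi$ is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than a $2^{-\alpha\ell}$ fraction.*

Take $\ell=\lfloor0.01\log_7k\rfloor$. Fix $0<\beta<1/20$ such that $2^{-\alpha\ell}\le k^{-6\beta}$ for all large $k$.

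The vertices of the hypergraph are the pairs $\langle z,f\rangle$ with $z\in X\cup Y$ and $f:R_z\to[k]$. A *candidate* for a constraint $(x,y,\pi)$ is a set
$$\{\langle x,f_1\rangle,\dots,\langle x,f_d\rangle,\langle y,g_1\rangle,\dots,\langle y,g_d\rangle\}.$$
It is *valid* if, for every $a\in R_x$, the letters $f_i(a)$ and $g_i(\pi(a))$ together take at least $k-k^{1-\beta}$ values.

A *trial* for this constraint chooses a uniform set $K\subseteq[k]$ and a uniform map $\xi:R_y\times[k]\to\{0,1\}$. It puts

$$\Omega_x=\{(a,c):c\notin K,\ \xi(\pi(a),c)=0\},\qquad \Omega_y=\{(b,c):c\notin K,\ \xi(b,c)=1\}.$$

It then draws $(f_i)$ from $\mu_{\Omega_x}$ and $(g_i)$ from $\mu_{\Omega_y}$ independently, and adds the candidate as a hyperedge if it is valid. We run $|\Phi|k^{Ck}$ trials per constraint, for a large constant $C$. This takes time $N^{O(\log k)}k^{O(k)}$.

If $\varphi$ is satisfiable, take a labeling $(a_z)$ satisfying $\Phi$ and give $\langle z,f\rangle$ the color $f(a_z)$. Validity yields the first part of Theorem 2.1.

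For the second part, given a dense family $I_z$, write $L_z(c)=\{a:(a,c)\in\mathrm{Bad}(I_z)\}$. Call $c$ a *conflict* of $(x,y,\pi)$ if $\pi(L_x(c))\cap L_y(c)\ne\emptyset$.

**Lemma 2.3.** *If $\varphi$ is unsatisfiable, then for any dense families $(I_z)$ some constraint has at most $k^{1-\beta}/2$ conflicts.*

*Proof.* Call a list *short* if it has at most $k^{2\beta}$ labels. For each $z$, at most $28k^{1-2\beta}\ln k$ lists $L_z(c)$ are not short.

Fix $c$, and label each $z$ with a uniform element of $L_z(c)$, or arbitrarily if this list is empty. A constraint with conflict $c$ and two short lists is satisfied with probability at least $k^{-4\beta}$. So such constraints form at most a $k^{-2\beta}$ fraction of $\Phi$.

The average number of conflicts per constraint is thus at most $(56\ln k+1)k^{1-2\beta}\le k^{1-\beta}/2$. ∎

**Lemma 2.4.** *Suppose that $(x,y,\pi)$ has at most $k^{1-\beta}/2$ conflicts for the dense families $I_x,I_y$. With probability $k^{-O(k)}$, a trial adds a hyperedge with all $f_i\in I_x$ and all $g_i\in I_y$.*

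*Proof.* With probability $2^{-k}$, the set $K$ is exactly the set of conflicts. For each $c\notin K$, ask that $\xi(\cdot,c)$ equal 1 on $\pi(L_x(c))$ and 0 on $L_y(c)$. These demands are consistent and concern at most $56k\ln k$ bits, so they hold with probability $k^{-O(k)}$.

In that case $\Omega_x$ and $\Omega_y$ avoid their respective bad cells. By Lemma 2.1, with probability $k^{-O(k)}$ the two tuples lie in $I_x^d$ and $I_y^d$ and nearly cover $\Omega_x$ and $\Omega_y$. For $a\in R_x$ and $c\notin K$, either $(a,c)\in\Omega_x$ or $(\pi(a),c)\in\Omega_y$. So at most $|K|+4k^{0.9}\le k^{1-\beta}$ values are missed at $a$, and the candidate is valid. ∎

Each constraint has at most $2^{2k^k}$ pairs $(I_x,I_y)$. For large $C$, a union bound shows that, with probability at least $1/2$, every constraint and every pair to which Lemma 2.4 applies receives such a hyperedge.

Suppose this happens and $\varphi$ is unsatisfiable. Given a $k$-coloring, let $I_z$ be a largest color class among the words of $z$. It is dense, so Lemma 2.3 yields a hyperedge with at most two colors.

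For fixed $k$, we instead include all valid candidates. Theorem 2.1 follows. ∎

## 3. HARDNESS OF ASYMMETRIC CENTER PACKING

### The reduction

Let $(U,E)$ be the hypergraph of Theorem 2.1, and let $1\le h\le k/4$ be an integer. We build a digraph indexed by sequences $s$ of at most $h$ hyperedges.

- Each sequence $s$ has a *hub* $p_s$.
- If $|s|<h$, there is a copy $U_s$ of $U$, with arcs from $p_s$ to all of $U_s$.
- For each $e\in E$, there are arcs from the copy of $e$ in $U_s$ to the hub $p_{se}$.
- A complete digraph $Q$ on $k$ vertices has arcs from all its vertices to the root hub $p_\emptyset$.

We may pad the digraph with extra vertices, each having arcs from all of $Q$ and no outgoing arcs. The distance $\Delta(u,v)$ is the length of a shortest path from $u$ to $v$, or $n$ if there is none.

### The size of the construction

There are $\sum_{i\le h}|E|^i$ sequences. Before padding, for an absolute constant $C_0$,

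$$\log n\le C_0\,h\,(k+\log N)\log k.\tag{4}$$

### Analysis of the reduction

Let $L=\lceil2/\beta\rceil+1$, an absolute constant.

**Lemma 3.1 (Yes-Instance).** *If $\varphi$ is satisfiable, some coloring has radius at most $4L$.*

*Proof.* Give $Q$ all $k$ colors, and color the hubs and the padding arbitrarily. We color the copies from the root down, maintaining a set $J_s$ of missing colors. It is reset to $[k]$ whenever $L$ divides $|s|$.

If $J_s$ is empty, color $U_s$ arbitrarily. Otherwise compose the coloring of Theorem 2.1 with a map $[k]\to J_s$ whose fibers all have size at least $\lfloor k/|J_s|\rfloor\ge k/(2|J_s|)$. Before any reset, $J_{se}$ consists of the colors of $J_s$ absent from the copy of $e$. Each such color accounts for a whole fiber missed by $e$. Hence

$$|J_{se}|\le2k^{-\beta}|J_s|\le k^{-\beta/2}|J_s|.$$

After $L$ levels no color is missing. So every hub whose depth is divisible by $L$ has all colors within distance $2L$; for the root, $Q$ supplies them. Every hub and every vertex of a copy can be reached from such a hub within distance $2L$. The remaining vertices are served by $Q$. ∎

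**Lemma 3.2 (No-Instance).** *If $\varphi$ is unsatisfiable, then with probability at least $1/2$ every coloring has radius greater than $2h$.*

*Proof.* Assume the second conclusion of Theorem 2.1, and fix a coloring. Starting from the empty sequence, repeatedly extend $s$ by a hyperedge whose copy in $U_s$ has at most two colors. Stop at length $h$.

The vertices that reach the final hub within distance $2h$ are the $h+1$ hubs on this branch and the vertices of the $h$ chosen hyperedges. They carry at most $3h+1<k$ colors. ∎

**Theorem 3.1.** *In each of the following cases there is an $\varepsilon>0$ such that Asymmetric Center Packing cannot be approximated within the stated ratio.*

1. *$\varepsilon\sqrt{\log n/\log\log n}$, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{O(\log n\log\log n)})$.*
2. *$\varepsilon\min\{k,\log n/(k\log\log n)\}$ when $k=\lceil(\log n)^\gamma\rceil$ for a fixed rational $0<\gamma<1$, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$.*
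3. *$\varepsilon k$, by a deterministic algorithm, for any sufficiently large fixed $k$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* By Lemmas 3.1 and 3.2, a ratio of at most $h/(2L)$ gives a test that accepts every satisfiable formula and rejects an unsatisfiable one with probability at least $1/2$. Repetition and self-reducibility make the test zero-error: run until either the input formula is rejected or a satisfying assignment is found.

For part 1, take $k=\lceil\log N\rceil$ and $h=\lfloor k/4\rfloor$. By (4), $\log n=O(k^2\log k)$. So $h=\Omega(\sqrt{\log n/\log\log n})$, and the reduction takes time $N^{O(\log N\log\log N)}$.

For part 2, set $\log n=\lceil(\log N)^{1/\gamma}\rceil$, so that $k\ge\log N$. Take $h=\lfloor\min\{k/4,\ \log n/(2C_0k\log k)\}\rfloor$. By (4), the instance can be padded to exactly $n$ points.

For part 3, use the deterministic construction with $h=\lfloor k/4\rfloor$. ∎

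### 3.1 Integrality Gap

For a radius $\rho$, the natural linear program asks for $x_{uc}\ge0$ such that $\sum_cx_{uc}=1$ for all $u$, and $\sum_{u:\Delta(u,v)\le\rho}x_{uc}\ge1$ for all $v,c$. It is feasible exactly when every $v$ has at least $k$ points $u$ with $\Delta(u,v)\le\rho$. To see this, sum over $c$ in one direction and take $x\equiv1/k$ in the other. Let $\rho^*$ be the least feasible radius. It is a lower bound on the optimum.

A gap instance needs no PCP. Let $(U,E)$ be the complete $k$-uniform hypergraph on $k^2$ vertices. Take a copy $U_s$ for each sequence $s$ of at most $k-2$ hyperedges, and omit the hubs. Add all arcs from $Q$ to $U_\emptyset$, and all arcs from the copy of $e$ in $U_s$ to $U_{se}$.

This digraph has at most $k^{2k^2}$ vertices and minimum in-degree $k-1$, so $\rho^*=1$. Under any $k$-coloring, each copy has a monochromatic hyperedge. Following these from the root leads to a vertex that sees at most $k-1$ colors within distance $k-2$. After padding, this gives the lower bound in the next statement. The upper bound is supplied by Theorem 4.1.

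**Corollary 3.1.** *The worst integrality gap on $n$ points is $\Theta(\sqrt{\log n/\log\log n})$. So is the least $r$ such that, for every $k$, every $n$-vertex digraph of minimum in-degree at least $k-1$ has $k$ disjoint distance-$r$ dominating sets.*

## 4. A MATCHING ALGORITHM

**Theorem 4.1.** *A coloring of radius $O(\min\{k,\sqrt{\log n/\log\log n}\})\cdot\rho^*$ can be found in expected polynomial time. One can also achieve the factor $O(\log n/(k\log\log n))$ when $k=\lceil(\log n)^\gamma\rceil$ for fixed $0<\gamma<1$, and the factor $O((\log\log n)^2)$ when $k\ge\log n$.*

For each $v$, choose a set $\Gamma(v)\ni v$ of exactly $k$ points $u$ with $\Delta(u,v)\le\rho^*$. We work in the digraph with arcs from $\Gamma(v)$ to $v$. Let $\operatorname{dist}$ be its path distance, and put $B_t(v)=\{u:\operatorname{dist}(u,v)\le t\}$. A coloring of radius $t$ in this digraph has radius at most $t\rho^*$ under $\Delta$. All radii below refer to the digraph.

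**Lemma 4.1.** *A coloring of radius at most $2k-1$ can be found in deterministic polynomial time.*

*Proof.* Choose a root $z$ in each strong component with no entering arc. That component contains $\Gamma(z)$. Give $\Gamma(z)$ all $k$ colors, and call its vertices special. Take a spanning out-forest from the roots. Color each other vertex by the number, modulo $k$, of non-special vertices on its path from the root.

Each such path has at most $k$ special vertices. If the path to $v$ has at least $2k$ vertices, its last $2k$ vertices carry all colors. Otherwise the root $z$ of the path satisfies $\Gamma(z)\subseteq B_{2k-1}(v)$. ∎

**Proposition 4.1.** *Let $n$ be sufficiently large, and let $r$ be a multiple of 256 with*
$$(\ln\ln n)^2\le r\le\ln n\qquad\text{and}\qquad kr\ln r\ge2000\ln n.$$
*Then a polynomial-time algorithm finds a coloring of radius at most $7r$ with probability at least $1/2$.*

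These two statements imply Theorem 4.1. Lemma 4.1 gives the factor $O(k)$, which also handles bounded $n$ and $k\le\sqrt{\log n/\log\log n}$. For the other bounds, apply Proposition 4.1 with $r$ a large constant times the claimed factor, and repeat until it succeeds. It remains to prove the proposition.

### The algorithm

**Phase 1.** Call $z$ *capturing* if $\operatorname{dist}(z,u)\le4r$ for all $u\in\Gamma(z)$. Choose a maximal family of capturing vertices with disjoint sets $\Gamma(z)$, and give each of these sets all $k$ colors.

Every vertex colored so far has all colors within distance $4r+1$. By maximality, every capturing vertex has all colors within $4r+2$. Call $v$ *open* if $B_{2r}(v)$ contains no vertex of either kind. Every vertex that is not open has all colors within $6r+2\le7r$.

**Phase 2.** Divide the colors evenly into $P=\lceil k/\ln^3n\rceil$ *palettes*, each of size at most $2k/P\le2\ln^3n$. Assign each vertex an independent uniform palette.

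Define $\lambda=\Theta(r^{-1/3})$ by $e^\lambda=1+1/\lceil r^{1/3}\rceil$. For the current partial coloring, let $\delta(c,u)$ be the distance to $u$ from the nearest vertex of color $c$, capped at $r$. It equals $r$ if no such vertex reaches $u$.

Perform $M=\lceil n\ln r\rceil$ rounds. In each round, pick a uniform $u\in V$. If $u$ is uncolored, give it a color $c$ from its palette with probability proportional to $e^{\lambda\delta(c,u)}$. After the last round, color the remaining vertices arbitrarily.

### Analysis of the algorithm

Put $q=\lceil k/8\rceil$. We first show that walking backwards from an open vertex uncovers many new vertices.

**Lemma 4.2.** *Suppose $\Gamma(w)$ contains no capturing vertex. Let $H\subseteq V$ and $0\le t\le2r$. Then either $|B_2(w)\setminus H|\ge q$, or some $u\in B_2(w)$ satisfies*
$$|H\cap B_t(u)|\le|H\cap B_{t+2}(w)|-q.$$

*Proof.* Suppose neither holds. For $u\in B_2(w)$ we have $B_t(u)\subseteq B_{t+2}(w)$, and therefore

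$$|\Gamma(w)\setminus B_t(u)|\le2(q-1)<k/4.\tag{5}$$

Averaging (5) over $u\in\Gamma(w)$, some $z\in\Gamma(w)$ reaches more than $3k/4$ vertices of $\Gamma(w)$ within distance $t$. For any $u\in\Gamma(z)\subseteq B_2(w)$, (5) shows that one of these vertices lies in $B_t(u)$. Thus $\operatorname{dist}(z,u)\le2t\le4r$, so $z$ is capturing, a contradiction. ∎

A *walk* is a sequence $w_0,\dots,w_r$ with $w_0$ open and $w_{i+1}\in B_2(w_i)$. There are at most $nk^{2r}$ walks.

Given a walk, put $H_0=\emptyset$. Step $i<r$ is *fresh* if $|B_2(w_i)\setminus H_i|\ge q$. In that case let $F_i$ consist of the first $q$ vertices of this difference, in a fixed order, and put $H_{i+1}=H_i\cup F_i$. Otherwise put $H_{i+1}=H_i$. The sets $F_i$ are disjoint subsets of $B_{2r}(w_0)$. The walk is *rich* if at least $r/2$ steps are fresh. None of these notions depends on Phase 2.

**Lemma 4.3.** *For every open $v$ and every $\Psi:V\to\mathbb R$, there is a rich walk from $v$ in which $w_{i+1}$ maximizes $\Psi$ over $B_2(w_i)$ at every fresh step.*

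*Proof.* Track $|H_i\cap B_{2(r-i)}(w_i)|$, which starts at zero. At a fresh step, move to a maximizer of $\Psi$. The tracked quantity grows by at most $q$. At any other step, Lemma 4.2 provides a move that lowers it by at least $q$. It ends nonnegative, so at least half of the steps are fresh. ∎

Let $q'=\lceil q/(2P)\rceil$. Call the assignment of palettes *balanced* if every set $F_i$ of every walk has at least $q'$ vertices of each palette. This is automatic when $P=1$. When $P>1$ we have $q/P\ge\ln^3n/16$. By the Chernoff bound, each of the $e^{O(\ln^2n)}$ conditions then fails with probability at most $e^{-\ln^3n/128}$. So the assignment is balanced with probability $1-o(1)$. Fix a balanced assignment.

Consider a rich walk and a palette $\Pi$. Let $F$ consist of the first $q'$ vertices with palette $\Pi$ in each $F_i$. With $m=rq'$, we have $m/2\le|F|\le m$. No vertex of $F$ was colored in Phase 1.

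Group the steps into blocks of $b=256$. If $u\in F\cap F_i$ and $jb\le i<(j+1)b$, the *leader* of $u$ is $\hat u=w_{jb}$. Then $u\in B_{2b}(\hat u)$. A round is *wasteful* if it gives some $u\in F$ a color already present in $B_{2b}(\hat u)$.

Let $A$ be the sum, over all rounds, of the conditional probability that the round is wasteful given the earlier rounds. We show that $A$ is very unlikely to be small, and that failure of the algorithm makes it small for some walk.

**Lemma 4.4.** *For a fixed rich walk and palette, $\Pr[A\le mr^{-1/4}]\le r^{-m/20}$.*

*Proof.* Within one block, each color is given at most once without waste. Since $|\Pi|\le2k/P\le32q'$, at most $|\Pi|r/b\le m/8$ vertices of $F$ are colored without waste in the $M$ rounds.

The probability that at least $m/8$ vertices of $F$ are never picked is at most $2^m(1-m/(8n))^M\le2^mr^{-m/8}$. Outside this event, the number $W$ of wasteful rounds is at least $m/4$.

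Put $\Lambda=r^{1/4}$. Since $1+(\Lambda-1)p\le e^{\Lambda p}$, the running value of $\Lambda^We^{-\Lambda A}$ is a supermartingale. Markov's inequality gives

$$\Pr[W\ge m/4\text{ and }A\le m/\Lambda]\le e^mr^{-m/16}.$$

For large $r$, the two bounds sum to at most $r^{-m/20}$. ∎

**Lemma 4.5.** *Suppose $v$ is open and some color $c^*\in\Pi$ is absent from $B_{3r}(v)$ after round $M$. Then some rich walk from $v$ has $A\le mr^{-1/4}$ for the palette $\Pi$.*

*Proof.* For every vertex $u$, let $Z_\tau(u)=\sum_{c\in\Pi}e^{\lambda\delta(c,u)}$, evaluated just before round $\tau$. Define

$$\Psi(u)=\frac1M\sum_{\tau=1}^M\ln Z_\tau(u).$$

If $u\in B_{2r}(v)$, then $\delta(c^*,u)=r$ throughout, so $\lambda r\le\Psi(u)\le\lambda r+\ln|\Pi|$. The triangle inequality gives

$$\delta(c,w)\le\delta(c,u)+s\quad\text{and}\quad Z_\tau(w)\le e^{\lambda s}Z_\tau(u)\qquad\text{for }u\in B_s(w).\tag{6}$$

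Take the walk of Lemma 4.3 for this $\Psi$. By (6), the numbers $\Psi_i=\Psi(w_i)+2\lambda i$ are nondecreasing. Also $\Psi_r-\Psi_0\le\ln|\Pi|+2\lambda r$.

If $u\in F\cap F_i$ and step $i$ lies in block $j$, then $\Psi(u)\le\Psi(w_{i+1})$. Hence $\Psi(u)-\Psi(\hat u)\le\Psi_{(j+1)b}-\Psi_{jb}$. A block has at most $bq'$ vertices of $F$, so

$$\sum_{u\in F}\big(\Psi(u)-\Psi(\hat u)\big)\le bq'\,(\ln|\Pi|+2\lambda r).\tag{7}$$

Now fix a round $\tau$ and a vertex $u\in F$. For any $w$, let $p_w(c)=e^{\lambda\delta(c,w)}/Z_\tau(w)$, a distribution on $\Pi$. Put

$$g_\tau(u)=2b\lambda+\ln Z_\tau(u)-\ln Z_\tau(\hat u).$$

By (6), $g_\tau(u)\ge0$ and $p_u(c)\ge e^{-g_\tau(u)}p_{\hat u}(c)$ for all $c\in\Pi$. The colors present in $B_{2b}(\hat u)$ have $p_{\hat u}$-mass at most $\eta=|\Pi|e^{-\lambda(r-2b)}$. So if $u$ is picked, the round is wasteful with probability at most

$$1-e^{-g_\tau(u)}(1-\eta)\le g_\tau(u)+\eta.$$

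Sum over $\tau$ and $u$, and apply (7):

$$A\le\frac Mn\sum_{u\in F}\big(2b\lambda+\eta+\Psi(u)-\Psi(\hat u)\big)\le2m\ln r\,\Big(4b\lambda+\eta+\frac{b\ln|\Pi|}r\Big).$$

Since $r\ge(\ln\ln n)^2$, we have $\ln|\Pi|\le4\sqrt r$, and so $\eta=e^{-\Omega(r^{2/3})}$. Thus $A=O(mr^{-1/3}\ln r)$, which is at most $mr^{-1/4}$ for large $r$. ∎

*Proof of Proposition 4.1.* The walk in Lemma 4.5 depends on the run, so we take a union bound over all rich walks and all palettes. By Lemma 4.4, the probability that some open vertex misses a color within distance $3r$ is at most

$$n^2k^{2r}r^{-m/20}.$$

If $P=1$, then $m\ge rk/16$, and $k^{2r}\le e^{2rk}\le r^{rk/640}$ for large $r$. The bound is then at most $n^2r^{-rk/640}\le1/n$, because $kr\ln r\ge2000\ln n$.

If $P>1$, then $m\ge r\ln^3n/32$, whereas $n^2k^{2r}=e^{O(\ln^2n)}$. The bound is again $o(1)$.

Vertices that are not open were served in Phase 1. Hence the radius is at most $7r$ with probability $1-o(1)$. ∎
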